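\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}

\title{A Short Convergence Proof for Communication-Efficient\\ Federated Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Huang and Huang stated that their federated bilevel algorithm FedBiOAcc converges at the rate $O(\kappa^{19/3}I/T+\kappa^{16/3}(bMT)^{-2/3})$, with a logarithm suppressed. We give a short, self-contained proof of this rate, with $\kappa^{19/3}$ improved to $\kappa^6$. After the upper objective is rescaled, the two inner problems form one contraction, and one recursion controls all three momenta and their drift. The statement needs one correction: the enlarged minibatch used at initialization must also be used at communication steps. This at most doubles the number of samples. An explicit example shows that the original bound is false without a correction.
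\end{abstract}

\section{Introduction}
In bilevel optimization, the objective depends on the minimizer of a second problem. In the federated version, both problems are spread over $M$ clients who communicate once every $I$ steps. The algorithm FedBiOAcc of Li, Huang and Huang~\cite{LHH} updates three variables on each client, each with its own momentum. Its analysis follows eleven coupled error sequences through twelve lemmas and a six-term Lyapunov function. We ask: \textit{can the same rate, including its dependence on the condition number, be proved without this bookkeeping?}

\begin{table}[h]
\centering\small
\caption{\textbf{The two analyses of FedBiOAcc.} Here $T$ is the number of steps, $b$ the minibatch size and $\kappa=L/\mu$. Both bounds omit a logarithm.}
\begin{tabular}{c|c|c|c|c}
\toprule
\textbf{Analysis} & \textbf{Bound} & \textbf{Lemmas} & \textbf{Drift lemmas} & \textbf{Batch at communication}\\\midrule
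\cite{LHH} & $\kappa^{19/3}I/T+\kappa^{16/3}(bMT)^{-2/3}$ & 12 & 5 & $b$ (see Proposition~\ref{prop:counter})\\
This paper & $\kappa^{6}I/T+\kappa^{16/3}(bMT)^{-2/3}$ & 5 & 0 & $Ib$\\\bottomrule
\end{tabular}
\end{table}

With $f=\frac1M\sum_m f^{(m)}$ and $g=\frac1M\sum_m g^{(m)}$, the problem is
\begin{equation}\label{eq:problem}
\min_x\ h(x):=f(x,y_x),\qquad y_x=\arg\min_y g(x,y).
\end{equation}
Our \textbf{contributions} are the following.
\begin{enumerate}
\item We prove the rate of the main theorem of~\cite{LHH} (Theorem~3.6 there, detailed as Theorem~C.14) for all $T,I,b,M$, with heterogeneous clients and an arbitrary start $(x_1,y_1)$. The whole proof is Appendix~\ref{app:proof}. It uses no lemma of~\cite{LHH}.
\item We show that the theorem fails with the batch sizes as printed. Averaging makes each client's iterate jump, and the jump adds variance to the momentum. Our theorem uses one batch of size $Ib$ per round to pay for it.
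\end{enumerate}

\textbf{Notations.} A bar denotes the average over clients. We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on the constants $L,C_f,L_{xy},L_{y^2},\sigma$ below. The letter $C$ always denotes such a constant. As in~\cite{LHH}, these constants, the heterogeneity and the initial errors are held fixed when powers of $\kappa$ are counted.

\section{Related Works}
Updating the upper variable, the lower variable and a linear-system variable together goes back to~\cite{LGH,DAVM}. The momentum is STORM~\cite{CO}, from which we take the device of dividing the variance recursion by the step size. STEM~\cite{STEM} combines STORM with local steps and an initial batch of size $Ib$. A larger batch at each communication is used in single-level methods such as that of Patel et al.~\cite{PWWBS}.

The closest work is~\cite{LHH}, and we know of no other proof of its theorem. FedMSA~\cite{TLSO} also treats the two inner variables as one. It obtains the same powers of $\epsilon$ for a different algorithm, in which one sampled client takes the local steps, and its bound does not display the dependence on $\kappa$. The recent methods~\cite{ZDTLG,ZYLG} avoid second derivatives and have slower rates.

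Two features of our argument have precedents in non-federated bilevel optimization. Zhou et al.~\cite{Zhou} run the tracking recursions on norms rather than squared norms. Li, Pu, Chen and Wu~\cite{LPCW} close the feedback between the levels by a small-gain argument.

\section{Federated Bilevel Optimization}
\subsection{Assumptions}
\begin{assumption}\label{as:1}
Each $g^{(m)}(x,\cdot)$ is $\mu$-strongly convex, and $h$ is bounded below.
\end{assumption}
\begin{assumption}\label{as:2}
Each $\nabla f^{(m)}$ is $L$-Lipschitz and has norm at most $C_f$.
\end{assumption}
\begin{assumption}\label{as:3}
The maps $\nabla g^{(m)}$, $\nabla_{xy}g^{(m)}$, $\nabla_{y^2}g^{(m)}$ are Lipschitz with constants $L$, $L_{xy}$, $L_{y^2}$.
\end{assumption}
\begin{assumption}\label{as:4}
The oracles for these four derivatives are unbiased, have variance at most $\sigma^2$, and satisfy the above Lipschitz bounds in mean square.
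\end{assumption}
\begin{assumption}\label{as:5}
$\|\nabla_y g^{(m)}-\nabla_y g^{(j)}\|\le\zeta_g$ everywhere, for all $m,j$.
\end{assumption}
The mean-square clause is not listed in~\cite{LHH}, but the proofs of Lemmas~C.2--C.4 there use it. Without it, no method attains sample complexity $O(\epsilon^{-1.5})$~\cite{ACDFSW}. We do not need the other heterogeneity constants of~\cite{LHH}.

\subsection{The FedBiOAcc Algorithm}
Write $v=(y,u)$ and $z=(x,v)$, and stack the momenta as $d=(\nu,\omega,q)$. Define
\[
F^{(m)}(z)=\big(\nabla_xf^{(m)}-\nabla_{xy}g^{(m)}u,\ \ \nabla_yg^{(m)},\ \ \nabla_{y^2}g^{(m)}u-\nabla_yf^{(m)}\big),
\]
with derivatives taken at $(x,y)$. Let $F=(F_x,F_y,F_u)$ be the average of the $F^{(m)}$, and let $F^{(m)}(z;\B)$ be the estimate from a minibatch $\B$. All samples are independent. Let $\mathcal P_r$ project the $u$-block onto the ball of radius $r$.

Each client starts from the same $z_1$, with $\|u_1\|\le r$, and sets $d^{(m)}_1=F^{(m)}(z_1;\B^{(m)}_1)$. Step $t$ is
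\begin{align}
\hat z^{(m)}_{t+1}&=\mathcal P_r\big(z^{(m)}_t-\alpha_t(\eta\nu^{(m)}_t,\gamma\omega^{(m)}_t,\tau q^{(m)}_t)\big),\label{eq:z}\\
\hat d^{(m)}_{t+1}&=F^{(m)}(z^{(m)}_{t+1};\B^{(m)}_{t+1})+(1-c\alpha_t^2)\big(d^{(m)}_t-F^{(m)}(z^{(m)}_t;\B^{(m)}_{t+1})\big).\label{eq:d}
\end{align}
If $I\mid t$, then $z^{(m)}_{t+1}$ and $d^{(m)}_{t+1}$ are the client averages of the hatted quantities. Otherwise they equal the hatted quantities. The constant $c$ may take different values $c_\nu,c_\omega,c_u$ in the three blocks. These are Eqs.~(7) and~(8) of~\cite{LHH}.

\textbf{Batch sizes.} A \emph{round} is a set of steps $\{kI+1,\dots,(k+1)I\}$. We give $\B^{(m)}_t$ size $b_1=Ib$ when $t$ is the first step of a round, and size $b$ otherwise. In~\cite{LHH} the size $b_1$ is used only at $t=1$. This is our only change to the algorithm, and for $I=1$ there is no change.

\subsection{Convergence Analysis}
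Let $\Delta=h(x_1)-\inf h$, and put
\[
S=1+\Delta+\|y_1-y_{x_1}\|+\zeta_g,\qquad n=bM,\qquad J=I+\frac\kappa n,\qquad \lambda=\frac{\mu^2}{4(L_{y^2}C_f+L^2)}.
\]
\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:1}--\ref{as:5}, there is $\rho\in(0,1]$, depending only on $L,C_f,L_{xy},L_{y^2},\sigma$, with the following property. Choose $\alpha_t=\delta/(t_0+t)^{1/3}$ and
\[
\delta=\frac{\rho n^{2/3}}{\kappa^{4/3}},\quad t_0=\frac{n^2J^3}{\kappa},\quad c_\nu=c_\omega=c_u=\frac{\kappa^2}{\rho^2n},\quad \gamma=\tau=1,\quad \eta=\frac{\rho\lambda}{\kappa^2},\quad r=\frac{C_f}\mu .
\]
Then for all $T,I,b,M\ge1$, with $\ell=1+\ln(1+T/t_0)$,
\[
\frac1T\sum_{t=1}^T\E\|\nabla h(\bar x_t)\|^2\lesssim S^2\Big(\frac{\kappa^6I}{T}+\frac{\kappa^{16/3}\,\ell}{(bMT)^{2/3}}\Big).
\]
\end{theorem}
The factor $\ell\le1+\ln(1+T)$ is no loss relative to~\cite{LHH}. The last explicit inequality in the proof of Theorem~C.14 there carries $\ln T$ on both terms, and the $O(\cdot)$ then suppresses it.

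Take $T=\Theta(\kappa^8(bM)^{-1}\epsilon^{-1.5})$ and $I=\Theta(\kappa^{5/3}(bM)^{-1}\epsilon^{-0.5})$, as in~\cite{LHH}. Then $T/t_0=O(\kappa^4)$, so the bound is $O(\epsilon\ln(e\kappa))$. Up to this logarithm, which does not depend on $\epsilon$, an $\epsilon$-stationary point costs $O(M^{-1}\kappa^8\epsilon^{-1.5})$ samples per client and $O(\kappa^{19/3}\epsilon^{-1})$ rounds.

The proof rests on three observations.
\begin{enumerate}
\item The algorithm is invariant under rescaling $f$. At scale $\lambda$, the pair $(y,u)$ contracts as a single variable.
\item Each client's momentum estimates the \emph{global} field $F$ at that client's \emph{own} point. The contraction therefore applies client by client, and neither projection nor averaging increases the error.
\item Every error is at most a constant times $\rho\,(\text{size of }d)+(\text{noise})$, and so is the size of $d$ itself. For small $\rho$ this inequality closes.
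\end{enumerate}
To reach the exponent $16/3$, we measure the errors of initialization in an $\ell^1$ norm, and absorb a slowly decaying part of them into a linear perturbation of $g$.

\section{Federated Bilevel Optimization with Small Batches at Communication}
The proof in~\cite{LHH} bounds $\|z^{(m)}_{t+1}-z^{(m)}_t\|$ by the length of one local step, also when $I\mid t$. At those steps the displacement includes the drift of a whole round. The next result shows that this term matters. Algorithm~1 of~\cite{LHH} lists the momentum update before the averaging, so one could also read $z_{t+1}$ in~\eqref{eq:d} as $\hat z_{t+1}$. We cover both readings.

\begin{proposition}\label{prop:counter}
Let $M=2$ and $T=I^3$. Let the initial batch have size $O(I)$ and every later batch size $1$. Fix the ratios $\gamma/\eta$ and $c_\omega/c_\nu$. Otherwise let the positive parameters, including $\delta$ and $t_0$, depend on $I$ arbitrarily, subject to $\eta\alpha_1,\gamma\alpha_1,c_\nu\alpha_1^2,c_\omega\alpha_1^2\le1$. Under either reading of~\eqref{eq:d}, for every large $I$ there is a problem on which
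\[
\frac1T\sum_{t=1}^{T-1}\E\|\nabla h(\bar x_t)\|^2\ge I^{-39/20}.
\]
It has $\mu=1$, and its initial errors and all constants in the assumptions are bounded by an absolute constant.
\end{proposition}
The parameters of~\cite{LHH} meet these conditions, and the bound claimed there would be $O(I^{-2}\ln I)$. The proof is in Appendix~\ref{app:counter}. Theorem~\ref{thm:main} does not depend on it.

\section{Conclusion}
The rate of FedBiOAcc follows from one momentum estimate, one contraction and the descent inequality. The original batch rule does not give this rate. One enlarged batch per round does, with the same sample and communication complexity.

\begin{thebibliography}{99}\small
\bibitem{ACDFSW} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming} 199, 2023.
\bibitem{CO} A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS 2019.
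\bibitem{DAVM} M. Dagr\'eou, P. Ablin, S. Vaiter, T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. arXiv:2201.13409.
\bibitem{STEM} P. Khanduri, P. Sharma, H. Yang, M. Hong, J. Liu, K. Rajawat, P. Varshney. STEM: A stochastic two-sided momentum algorithm achieving near-optimal sample and communication complexities for federated learning. arXiv:2106.10435.
\bibitem{LPCW} Jianhui Li, S. Pu, J. Chen, J. Wu. Linear convergence analysis of single-loop algorithm for bilevel optimization via small-gain theorem. arXiv:2412.00659.
\bibitem{LGH} Junyi Li, B. Gu, H. Huang. A fully single loop algorithm for bilevel optimization without Hessian inverse. arXiv:2112.04660.
\bibitem{LHH} Junyi Li, F. Huang, H. Huang. Communication-efficient federated bilevel optimization with global and local lower level problems. NeurIPS 2023. arXiv:2302.06701.
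\bibitem{PWWBS} K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS 2022.
\bibitem{TLSO} D. A. Tarzanagh, M. Li, P. Sharma, S. Oymak. Federated multi-sequence stochastic approximation with local hypergradient estimation. arXiv:2306.01648.
\bibitem{ZYLG} X. Zhang, P. Yu, Z. Lu, H. Gao. Smoothed gradient method for nonconvex federated stochastic bilevel optimization. arXiv:2610.05290.
\bibitem{ZDTLG} Y. Zhang, R. Dhaipule, C. C. Tan, H. Ling, H. Gao. Federated stochastic bilevel optimization with fully first-order gradients. arXiv:2609.16350.
\bibitem{Zhou} Y. Zhou, J. Shu, L. Luo, J. Liu, D. Meng, G. Dai, H. Ye. Sharper analysis of single-loop methods for bilevel optimization. arXiv:2607.10263.
\end{thebibliography}

\appendix
\section{Proof for the FedBiOAcc Algorithm}\label{app:proof}
\textbf{Rescaling.} Multiply $f$ (with its oracle), $u_1$ and $r$ by $\lambda$, and divide $\eta$ by $\lambda$. This multiplies $u,q,\nu,h$ by $\lambda$ and leaves $x,y,\omega$ unchanged. We work in this scale until the last line of the proof. Thus
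\[
\lambda\asymp\kappa^{-2},\qquad r=\lambda C_f/\mu\lesssim1/\kappa,\qquad \eta=\rho/\kappa^2 .
\]
Implied constants do not depend on $\rho$ until we fix it at the end. We always take $\rho\le\min\{1,1/(8L)\}$.

For a vector $p$, let $y(x,p)$ minimize $g(x,\cdot)+\langle p,\cdot\rangle$, and let $u(x,p)$ solve $F_u(x,y(x,p),u)=0$. Put $v(x,p)=(y(x,p),u(x,p))$ and $h(x,p)=f(x,y(x,p))$. Then $\|u(x,p)\|\le r$ and $h(x,0)=h(x)$.

\begin{proposition}\label{prop:reg}
The following hold on the set $\|u\|\le r$.
\begin{itemize}
\item[a)] The one-sample estimate of $F^{(m)}$ is $C$-Lipschitz in mean square. Its variance is at most $C$, and at most $C/\kappa^2$ in the $x$- and $u$-blocks. Also $\|F^{(m)}-F\|\lesssim S$ and $\|F_x\|\lesssim1/\kappa$.
\item[b)] The maps $v(x,p)$ and $\nabla_xh(x,p)=F_x(x,v(x,p))$ are $C\kappa$-Lipschitz, and $h(x,\cdot)$ is $C/\kappa$-Lipschitz.
\item[c)] Let $w=v-v(x,p)$ and $G=(F_y(x,v)+p,\,F_u(x,v))$. For $0\le\alpha\le1/(8L)$,
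\[
\|w-\alpha G\|^2\le(1-\mu\alpha)\|w\|^2-\frac{\alpha}{8L}\|G\|^2 .
\]
\end{itemize}
\end{proposition}
\begin{proof}
a) For values $Q,Q'$ of a second-derivative oracle, write $Qu-Q'u'=(Q-Q')u+Q'(u-u')$ and use $\E\|Q'\|^2\le2L^2+2\sigma^2$. This gives the Lipschitz bound. The $x$- and $u$-blocks have variance at most $2\sigma^2(\lambda^2+r^2)$, and their means have norm at most $\lambda C_f+Lr$. Assumptions~\ref{as:4} and~\ref{as:5} cover the $y$-block.

b) Strong convexity gives $\mu\|y(x,p)-y(x',p')\|\le L\|x-x'\|+\|p-p'\|$. Since $f$ is $\lambda C_f$-Lipschitz, the claim about $h(x,\cdot)$ follows. By the choice of $\lambda$,
\begin{equation}\label{eq:weak}
F_u\text{ is Lipschitz in }(x,y)\text{ with constant }L_{y^2}r+\lambda L\le\mu/4 .
\end{equation}
As $F_u$ is $\mu$-strongly monotone in $u$, the point $u(x,p)$ moves at most a quarter as far as $(x,y(x,p))$. The formula for $\nabla_xh$ is implicit differentiation of $\nabla_yg+p=0$. Its Lipschitz bound then follows from a).

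c) Write $G=Qw+\varrho$, where $Q$ is block diagonal. Its first block is the mean of $\nabla_{y^2}g(x,\cdot)$ on the segment from $y(x,p)$ to $y$, and its second is $\nabla_{y^2}g(x,y)$. Then $Q$ is symmetric with spectrum in $[\mu,L]$, and $\|\varrho\|\le\mu\|w\|/4$ by~\eqref{eq:weak}. Hence
\[
\langle G,w\rangle\ge\tfrac34\langle Qw,w\rangle,\qquad \|G\|^2\le\tfrac{25}{16}\|Qw\|^2\le2L\langle Qw,w\rangle .
\]
So $2\langle G,w\rangle\ge\mu\|w\|^2+\|G\|^2/(4L)$, and expanding the square gives c).
\end{proof}

\textbf{Norms.} From now on we omit the client index. For a random family $Z=(Z^{(m)})$, and for a sequence of such families, put
\[
|Z|^2=\frac1M\sum_m\E\|Z^{(m)}\|^2,\qquad [Z]_1=\sum_t\alpha_t|Z_t|,\qquad [Z]_2^2=\sum_t\alpha_t|Z_t|^2 .
\]
Sums over $t$ run from $1$ to $T$. A shared vector or a number counts as a constant family. Neither $Z\mapsto\bar Z$ nor $Z\mapsto Z-\bar Z$ increases $|\cdot|$. We bound every error by the single quantity
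\[
\Gamma=\rho\,[d]_2+S\sqrt\ell/\rho ,
\]
which is finite by Proposition~\ref{prop:reg}a) and induction on $t$.

\subsection{Momentum Error}
Put $\beta_t=(J^3+\kappa t/n^2)^{-1/3}$, $a_t=c\alpha_t^2$ and $\pi_t=\prod_{1\le j<t}(1-a_j)$. Since $nJ\ge\kappa$, we have $t_0\ge I$, and
\[
\alpha_t=\frac{\rho\beta_t}\kappa,\qquad a_t=\frac{\beta_t^2}n,\qquad \beta_t\le\beta_0=\frac1J\le\frac1I,\qquad \beta_{t+I}\ge\frac{\beta_t}2 .
\]
\begin{lemma}\label{lem:sum}
If nonnegative numbers satisfy $V_{t+1}\le(1-a_t)V_t+\phi_t$, then $\sum_t\beta_tV_t\le2n\big(JV_1+\sum_t\phi_t/\beta_t\big)$. Moreover, $\sum_t\beta_t\pi_t\le2nJ$ and $\sum_t\pi_t^2\le4nJ^2$.
\end{lemma}
\begin{proof}
The number $\theta=1/(t_0+t)=a_t\kappa\beta_t/n$ is at most $\min\{a_t,\frac12\}$. So $\beta_t/\beta_{t-1}=(1-\theta)^{1/3}\ge1-a_t/2$, and
\[
\frac{V_{t+1}}{\beta_t}\le\frac{V_t}{\beta_{t-1}}-\frac{\beta_tV_t}{2n}+\frac{\phi_t}{\beta_t}.
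\]
Summing gives the first claim, and $V=\pi$ gives the second. The third follows from $\pi_t\le\beta_{t-1}/\beta_0\le2J\beta_t$.
\end{proof}

\begin{lemma}\label{lem:mom}
Let $s_1=\bar d_1-F(z_1)$. There are numbers $R_t\ge0$ with $\kappa[R]_2\lesssim\Gamma$ and
\[
|d_t-F(\bar x_t,v_t)-\pi_ts_1|\lesssim R_t+S\mathbf 1_{t\le I}.
\]
\end{lemma}
\begin{proof}
Let $t^-$ be the first step of the round containing $t$. Put $k_t=\alpha_t|d_t|+a_tS$ and $K_t=\sum_{j=t^-}^tk_j$. The clients agree at $t^-$, so
\begin{equation}\label{eq:drift}
|z_t-\bar z_t|\le|z_t-z_{t^-}|\le K_t-k_t .
\end{equation}
Hence $m_t:=|z_{t+1}-z_t|+a_tS$ is at most $k_t$ if $I\nmid t$, and at most $K_t$ if $I\mid t$.

On client $m$, let $N(z)=F^{(m)}(z;\B^{(m)}_{t+1})-F(z)$ and $\psi_t=N(z_{t+1})-(1-a_t)N(z_t)$. Let $\psi_t^\circ$ be $\bar\psi_t$ minus its conditional mean given the earlier batches. Those batches determine $z_{t+1}$. Proposition~\ref{prop:reg}a) gives $|\psi_t|\lesssim m_t$, even for a single sample. By independence,
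\begin{equation}\label{eq:var}
|\psi_t^\circ|^2\lesssim\frac{k_t^2}n\quad\text{if }I\nmid t,\qquad\quad
|\psi_t^\circ|^2\lesssim\frac{K_t^2}{nI}\le\frac1n\sum_{j=t^-}^tk_j^2\quad\text{if }I\mid t .
\end{equation}
This is the only use of the enlarged batch at communication steps.

Define $e_t=d_t-F(z_t)$ and $s_t=\bar d_t-\frac1M\sum_mF^{(m)}(z_t^{(m)})$. By~\eqref{eq:d},
\[
s_{t+1}=(1-a_t)s_t+\psi_t^\circ\quad\text{for all }t,\qquad e_{t+1}=(1-a_t)e_t+\psi_t\quad\text{if }I\nmid t .
\]
We have $|e_1-s_1|\lesssim S$, and $e_t=s_t$ at the start of every later round. Therefore $|e_t-s_t|\lesssim K_t+S\mathbf 1_{t\le I}$. By~\eqref{eq:drift}, replacing $F(z_t)$ with $F(\bar x_t,v_t)$ costs another $CK_t$. The stated inequality thus holds with $R_t=K_t+|s_t-\pi_ts_1|$.

The $\psi_t^\circ$ are martingale differences. So Lemma~\ref{lem:sum} applies to $V_t=|s_t-\pi_ts_1|^2$, with $V_1=0$ and $\phi_t=|\psi_t^\circ|^2$. Using~\eqref{eq:var} for $V$ and Cauchy--Schwarz for $K$, we get
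\[
\sum_t\beta_tV_t\lesssim\sum_t\frac{k_t^2}{\beta_t},\qquad \sum_t\beta_tK_t^2\le I^2\sum_t\beta_tk_t^2\le\sum_t\frac{k_t^2}{\beta_t}.
\]
Thus $[R]_2\lesssim[k/\beta]_2\le\frac\rho\kappa[d]_2+\frac Sn[\beta]_2$. Finally, $[\beta]_2^2=\frac{\rho n^2}{\kappa^2}\sum_t\frac1{t_0+t}\le n^2\ell/\kappa^2$.
\end{proof}

\subsection{Lower Problem Solution Error}
When $nI$ is large, the initial error $\pi_ts_1$ is small but decays slowly. In that case we treat its $y$-block as a perturbation of $g$. Let $p_t$ be the $y$-block of $\pi_ts_1$ if $nI>\kappa^2$, and let $p_t=0$ otherwise. Since $|s_1|\lesssim(nI)^{-1/2}$, we always have $|p_1|\lesssim1/\kappa$. Define
\[
\varepsilon_t=d_t-F(\bar x_t,v_t)-(0,p_t,0).
\]
\begin{lemma}\label{lem:input}
There are numbers $X_t,U_t\ge0$ with $\kappa[X]_2\lesssim\Gamma$, $[U]_1\lesssim S$ and $[U]_2\lesssim\Gamma$, such that
\[
|\varepsilon_t|+\frac{\kappa}{\alpha_t}\big(|\bar x_{t+1}-\bar x_t|+|p_{t+1}-p_t|\big)\lesssim X_t+U_t .
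\]
\end{lemma}
\begin{proof}
Take
\[
X_t=R_t+\frac\rho\kappa|d_t|+\frac{\pi_t}{\kappa\sqrt{nI}},\qquad U_t=S\mathbf 1_{t\le I}+\frac{\kappa\pi_t}{\rho nJ},
\]
and apply Lemma~\ref{lem:mom}. The second term of $X_t$ covers the motion of $\bar x_t$. The third covers the $x$- and $u$-blocks of $\pi_ts_1$.

If $nI\le\kappa^2$, the $y$-block of $\pi_ts_1$ remains. If $nI>\kappa^2$, the term $\kappa a_t|p_t|/\alpha_t\le\kappa^2|p_t|/(\rho nI)$ remains. In either case the remainder is at most a constant times
\[
\frac{\pi_t}{\rho\sqrt{nI}}\min\Big\{1,\frac{\kappa^2}{nI}\Big\}\le\frac{\pi_t}\rho\min\Big\{1,\frac\kappa{nI}\Big\}\le\frac{2\kappa\pi_t}{\rho nJ}.
\]
Lemma~\ref{lem:sum} gives $[\pi]_2^2\le[\pi]_1\le2\rho nJ/\kappa\le4nI$. This yields the bounds on $[X]_2$ and $[U]_1$. The bound on $[U]_2$ follows because $U_t\le2S/\rho$.
\end{proof}

Let $w_t$ and $G_t$ be the vectors of Proposition~\ref{prop:reg}c) at $(x,v,p)=(\bar x_t,v_t,p_t)$, one for each client. Let $H_t=\nabla_xh(\bar x_t,p_t)$.

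\begin{lemma}\label{lem:track}
$[\nu-H]_2\lesssim\Gamma$ and $[(\omega,q)]_2\lesssim\Gamma$.
\end{lemma}
\begin{proof}
The direction $(\omega_t,q_t)$ is $G_t$ plus the $v$-block of $\varepsilon_t$. Projection and averaging are nonexpansive and fix $v(\bar x_t,p_t)$. So Proposition~\ref{prop:reg}b) and Lemma~\ref{lem:input} give
\begin{equation}\label{eq:track}
|w_{t+1}|\le|w_t-\alpha_tG_t|+C\alpha_t(X_t+U_t).
\end{equation}
By Proposition~\ref{prop:reg}c), the first term is at most $(1-\mu\alpha_t/2)|w_t|$. Hence $|w_t|\le A_t+B_t$, where $A_1=0$, $B_1=|w_1|\lesssim S+\kappa|p_1|\lesssim S$, and
\[
A_{t+1}=(1-\tfrac{\mu\alpha_t}2)A_t+C\alpha_tX_t,\qquad B_{t+1}=(1-\tfrac{\mu\alpha_t}2)B_t+C\alpha_tU_t .
\]
By convexity, $A_{t+1}^2\le(1-\frac{\mu\alpha_t}2)A_t^2+\frac{\mu\alpha_t}2(2CX_t/\mu)^2$. Summing this inequality, and summing the recursion for $B$, gives
\[
[A]_2\lesssim\kappa[X]_2\lesssim\Gamma,\qquad [B]_1\lesssim\kappa S,\qquad \max_{t\le T}B_t\lesssim S,\qquad [B]_2\lesssim\sqrt\kappa\,S .
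\]
The map $F_x$ is both $C$-Lipschitz and bounded by $C/\kappa$. Therefore
\[
|\nu_t-H_t|\lesssim|\varepsilon_t|+\min\{|w_t|,1/\kappa\}\le|\varepsilon_t|+A_t+\sqrt{B_t/\kappa}.
\]
Since $[\varepsilon]_2\lesssim\Gamma$, the first claim follows.

For the second, square~\eqref{eq:track}, keep the term $-\alpha_t|G_t|^2/(8L)$ from Proposition~\ref{prop:reg}c), and sum:
\begin{align*}
[G]_2^2&\lesssim S^2+[X+U]_2^2+\sum_t\alpha_t(X_t+U_t)(A_t+B_t)\\
&\le S^2+[X+U]_2^2+[X+U]_2[A]_2+[X]_2[B]_2+[U]_1\max_{t\le T}B_t\ \lesssim\ \Gamma^2 .
\end{align*}
Now use $[(\omega,q)]_2\le[G]_2+[\varepsilon]_2$.
\end{proof}

\subsection{Descent Lemma}
\begin{lemma}\label{lem:descent}
If $\rho\le1/C$ for a suitable $C$, then $[H]_2\lesssim\Gamma$.
\end{lemma}
\begin{proof}
The function $h(\cdot,p_t)$ is $C\kappa$-smooth, and $\bar x_{t+1}=\bar x_t-\eta\alpha_t\bar\nu_t$ with $C\kappa\eta\alpha_t\le1$. So
\[
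\frac{\eta\alpha_t}2\big(\|H_t\|^2-\|\bar\nu_t-H_t\|^2\big)\le h(\bar x_t,p_t)-h(\bar x_{t+1},p_t).
\]
The path $0,p_1,\dots,p_T,0$ has length $2\|p_1\|$, and $h$ is $C/\kappa$-Lipschitz in $p$. The right sides therefore sum to at most $\lambda\Delta+2C\|p_1\|/\kappa$, whose expectation is $\lesssim S/\kappa^2$. Dividing by $\eta/2$ gives $[H]_2^2\lesssim[\nu-H]_2^2+S/\rho\lesssim\Gamma^2$.
\end{proof}

\subsection{Proof of Convergence Theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:track} and~\ref{lem:descent} give $[d]_2\le C_0\Gamma$, with $C_0$ independent of $\rho$. Fix $\rho$ so that also $\rho\le1/(2C_0)$. Then $\Gamma\le\Gamma/2+S\sqrt\ell/\rho$, and hence $[H]_2^2\lesssim S^2\ell$.

If $p\ne0$, then $nI>\kappa^2$ and $J\le2I$. So Lemma~\ref{lem:sum} gives $\sum_t|p_t|^2\lesssim J^2/I\lesssim I$. Since $\|\nabla h(\bar x_t)-H_t\|\lesssim\kappa\|p_t\|$,
\[
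\sum_t\E\|\nabla h(\bar x_t)\|^2\lesssim\frac{[H]_2^2}{\alpha_T}+\kappa^2I\lesssim\frac{S^2\kappa\ell}{\beta_T}+\kappa^2I .
\]
Treating $T\le t_0$ (where $\ell\le2$) and $T>t_0$ separately, and using $J\le2\kappa I$, we get
\[
\ell/\beta_T=\ell J(1+T/t_0)^{1/3}\lesssim\kappa I+\ell(\kappa T/n^2)^{1/3}.
\]
To undo the rescaling, multiply by $\lambda^{-2}\lesssim\kappa^4$. Dividing by $T$ gives the theorem.
\end{proof}

\section{Proof for Small Batches at Communication}\label{app:counter}
\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Notation here is separate from Appendix~\ref{app:proof}, and implied constants are independent of $I$. Put $\eta_t=\eta\alpha_t$ and $a_t=c_\nu\alpha_t^2$. For $t\le T$,
\[
\eta_T\le\eta_t\le\eta_T(T/t)^{1/3},\qquad a_T\le a_t\le a_T(T/t)^{2/3}.
\]
We use two problems with scalar variables, both started at $z_1=0$. In both, $\nabla_{xy}g=0$, so $u$ does not affect $x$ or $y$.

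\textbf{First problem.} Give both clients $g=y^2/2$ and $f=\sin(x/\sqrt\Sigma)$ with exact oracles, where $\Sigma=1+\sum_{t\le T}\eta_t$. The method is then gradient descent. It keeps $|x_t|\le\sqrt\Sigma$, so $h'(x_t)^2\ge\cos^2(1)/\Sigma$. This proves the claim unless $\Sigma\gtrsim I^{39/20}$. We may therefore assume $\eta_T\gtrsim I^{-21/20}$.

\textbf{Second problem.} Let $\chi_m=(-1)^m$ and $g^{(m)}=\frac12(y-\chi_m)^2$, with exact oracles. Let
\[
f^{(m)}(x,y;\xi,\xi')=\tfrac12x^2+\vartheta x(\xi\chi_my+\xi'),
\]
multiplied by a fixed smooth, compactly supported cutoff that equals $1$ near $[-1,1]^2$. Here $\xi\in\{0,2\}$ and $\xi'\in\{-1,1\}$ are independent and uniform, and $\vartheta\in(0,1]$ is a small constant. The assumptions hold, and $h'(x)=x$ on $[-1,1]$.

By symmetry, $y_t^{(m)}=\chi_mY_t$ and $\omega_t^{(m)}=\chi_m(Y_t-W_t)$ with $Y,W$ deterministic. Within a round,
\[
W_{t+1}=W_t+c_\omega\alpha_t^2(1-W_t),\qquad Y_{t+1}=Y_t+\gamma\alpha_t(W_t-Y_t).
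\]
Initially $(W,Y)=(1,0)$, and each communication resets both to $0$. Thus $0\le Y\le W\le1$, and both are nondecreasing within a round.

Put $e_t=\nu_t-x_t$ and $Z_t=Y_{t+1}-(1-a_t)Y_t$. While $x$ stays in $[-1,1]$, each client follows
\[
e_{t+1}=(1-a_t)e_t+\vartheta(a_t\xi_t'+Z_t\xi_t),\qquad x_{t+1}=(1-\eta_t)x_t-\eta_te_t ,
\]
and both quantities are averaged when $I\mid t$. At those steps $Z_t=-(1-a_t)Y_t$, and at all others $Z_t\ge0$. Under the second reading of~\eqref{eq:d}, $Z_t$ uses $Y_{t+1}$ before the reset, so $Z_t\ge0$ always.

We check that $x$ does stay in $[-1,1]$. Let $\Pi$ be the product of the factors $1-a_j$ since the round began. By telescoping, the terms $Z_j\xi_j$ of the round contribute at most $4\vartheta$ times the largest $Y$ so far in the round. So $|e|\lesssim\vartheta$ in the first round. In later rounds $Y\le W\lesssim1-\Pi$, so $|e|\le\Pi|e_{\rm start}|+O(\vartheta)(1-\Pi)$. For small $\vartheta$, induction gives $|e_t|\le1$ and $|x_t|\le1$ on every sample path.

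Solving the recursions writes $\bar x_t$ as a sum of independent terms:
\[
\bar x_t=-P_{t,0}\,\bar e_1-\vartheta\sum_{1\le j<t}P_{t,j}(a_j\bar\xi'_j+Z_j\bar\xi_j),\qquad
P_{t,j}=\sum_{j<i<t}\eta_i\prod_{j<k<i}(1-a_k)\prod_{i<k<t}(1-\eta_k).
\]
Let $N=\lceil1/\eta_T\rceil\lesssim I^{21/20}$. Then $P_{t,j}\ge\frac14$ whenever $t-j>N$ and $\sum_{j<k<t}a_k\le\frac12$. There are three cases.

\emph{Case 1: $a_T\le I^{-17/6}/6$.} Then $\sum_{k\le I^{5/2}}a_k\le\frac12$. The term $\bar e_1$ gives $\E\bar x_t^2\gtrsim1/I$ for $N<t\le I^{5/2}$. The time average is $\gtrsim I^{-3/2}$.

\emph{Case 2: $a_T\ge I^{-3/2}$.} Let $D=\lceil I^{3/2}\rceil$ and $t\ge T/2$. Summing over $j$ first and keeping only $i\ge t-D$ gives $\sum_{j\ge t-2D}a_jP_{t,j}\ge(1-e^{-1})^2$. By Cauchy--Schwarz, the terms $\bar\xi'_j$ give $\E\bar x_t^2\gtrsim1/D\gtrsim I^{-3/2}$.

\emph{Case 3: $a_T$ lies between these values.} Let $t\ge T/2$. For large $I$, the window $N<t-j\le1/(8a_T)$ lies in $[T/8,T]$, where $a_j\le4a_T$. So $P_{t,j}\ge\frac14$ on it, and it contains $\gtrsim1/(Ia_T)$ whole rounds. In the second half of each, $W\gtrsim Ia_T$. At the last step of each, therefore,
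\[
Y\gtrsim Ia_T\min\{1,I\eta_T\}\gtrsim I^{19/20}a_T .
\]
Under the first reading, the communication steps give
\[
\E\bar x_t^2\gtrsim(I^{19/20}a_T)^2/(Ia_T)=I^{9/10}a_T\gtrsim I^{-29/15}.
\]
Under the second, the $Z_j$ are nonnegative and sum to $\gtrsim I^{19/20}a_T$ over each of these rounds. Since $\E\bar\xi_j=1$, we get $|\E\bar x_t|\gtrsim I^{-1/20}$.

In every case the time average is $\gtrsim I^{-29/15}$, which exceeds $I^{-39/20}$ for large $I$.
\end{proof}

\end{document}
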